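# Thompson Sampling with Regular Priors over Lossy Links: A Three-Hop Threshold for Linear Regret under End-to-End Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Thompson Sampling (TS) for shortest path routing over links with unknown success probabilities in $(0,1)$ and independent geometric delays. The posterior is exact, and the prior is *regular*: its density is bounded, continuous and positive. Under end-to-end feedback, we construct a fixed three-hop instance on which TS has linear regret for every regular prior. With positive probability, it never tries the optimal path. For the uniform prior, this probability tends to one on a family of four-hop networks with a constant gap. Three hops are necessary: if no path has more than two links, TS has sublinear regret, and almost surely misroutes only $O(\log N)$ of the first $N$ packets. The same holds in any network when the parameters along each path are all equal or all distinct. Under per-link feedback, TS with the uniform prior has logarithmic regret on every network. For TS, the type of feedback can thus decide whether the optimal path is ever found.

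## I. Introduction

A source that routes packets over unreliable links must learn their quality from its own traffic. It may be told the delay on every link that a packet crossed (*semi-bandit* feedback), or only the total delay (*bandit* feedback). In the second case, it must also work out which links are responsible when a path is slow.

Talebi, Zou, Combes, Proutiere and Johansson [1] studied this problem for geometric link delays. They derived logarithmic regret lower bounds for both types of feedback and designed index policies for semi-bandit feedback. In their experiments, Thompson Sampling [2] had a slightly smaller average regret than these policies. They left open both its analysis on general topologies and the design of practical policies for bandit feedback. TS is a natural candidate for the latter, since it needs only the likelihood of an end-to-end delay.

We ask two questions: (i) do the semi-bandit guarantees of [1] extend to TS, and (ii) does TS still learn when it sees only end-to-end delays? All success probabilities lie in $(0,1)$, and a prior is called regular if its density is bounded, continuous and positive. Our contributions are as follows.

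*1. Regret lower bounds.* Under bandit feedback, TS has linear regret on a fixed network with three hops, 27 links and two link qualities, for every regular prior (Theorem 4.1). A finite initialization phase does not prevent this. Neither does raising the likelihood to a power as small as $n^{-\alpha}$, $\alpha<1$, on a wider version of the network. For the uniform prior, the probability of never trying the optimal path can be arbitrarily close to one with four hops (Theorem 4.3).

The starting point is [1, Lemma 2]: end-to-end delays determine the parameters of a path only up to a permutation. With several paths, different assignments of parameters to links can fit the data equally well. We show that the posterior can prefer a wrong assignment by a factor polynomial in the number of packets.

*2. Regret upper bounds.* Under bandit feedback and any regular prior, TS learns whenever the parameters along each path are all equal or all distinct (Theorem 5.1). This covers all two-hop networks, so the three-hop example is as short as possible. Under semi-bandit feedback, TS with the uniform prior has logarithmic regret on every network (Theorem 5.2). In the leading term, the factor $\sqrt H$ of [1] is replaced by $O(\log^2(2H))$, where $H$ is the maximal path length.

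**Table I.** Regret of TS.

| Feedback | Instances | Prior | Regret |
|---|---|---|---|
| Semi-bandit | all | uniform | $O(\log N)$ |
| Bandit | all with $H\le 2$ | any regular | $o(N)$; a.s. $O(\log N)$ misrouted packets |
| Bandit | one with $H=3$ | any regular | $\Theta(N)$ |

Section II reviews earlier work and Section III gives the model. Sections IV and V state the lower and upper bounds, and Section VI concludes. The theorems are proved in the appendices.

## II. Related Work

For combinatorial semi-bandits, Wang and Chen [6] proved logarithmic regret for TS with independent bounded outcomes. Perrault et al. [7] reduced the dependence on the action size to a squared logarithm, for independent bounded outcomes and for sub-Gaussian ones. This matches the bound of Degenne and Perchet [8] for an optimistic policy. Geometric delays are neither bounded nor sub-Gaussian. Theorem 5.2 adapts these analyses to them, and serves here mainly as a contrast.

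For bandit feedback, Liu and Zhao [4] and Zhu and Modiano [5] give routing policies based on mean delays. Gopalan et al. [3] analyze TS under general feedback. They prove a logarithmic high-probability bound for finite observation spaces and finitely supported priors that charge the true parameter, and they expect their ideas to extend to continuous priors. Theorem 4.1 shows that such an extension cannot cover the routing model. Kalkanlı and Özgür [9] prove that TS converges when the parameter is drawn from the prior and the Bayesian regret is sublinear. This leaves open what happens at a given parameter.

The known failures of TS have other causes. In [10] and [11], the regret is linear over a period exponential in the dimension. Honda and Takemura [12] obtain polynomial regret for Gaussian arms of unknown variance under certain improper priors. Linear regret can also result from approximate inference [13], or from partial monitoring, where losses are not observed [14]. In our example the dimension is fixed, the model is correct, the posterior is exact, and every incurred delay is observed.

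Two statistical ideas underlie the construction. Marginal likelihoods in singular models are governed by local volumes rather than by dimension, as developed by Watanabe [15]. Coinciding exchangeable parameters can be separated only at rate $n^{-1/4}$, as shown by Chen [16] for mixtures. We prove the estimates that we need directly, since TS chooses its sample sizes adaptively.

## III. Online Shortest Path Routing with Thompson Sampling

### A. Network Model

We use the model of [1]. The network is a finite directed graph with link set $E$, possibly with parallel links. Let $\mathcal P$ be the set of loop-free paths from the source $s$ to the destination $d$, and let $H$ be their maximal number of links.

Attempts on link $i$ succeed independently with unknown probability $\theta_i\in(0,1)$ and are repeated until success. The mean delay of a path is thus $D_\theta(p)=\sum_{i\in p}1/\theta_i$. Write $D^\star=\min_pD_\theta(p)$, $\Delta_p=D_\theta(p)-D^\star$ and $\theta_{\min}=\min_i\theta_i$. We assume that some path is sub-optimal, and denote the smallest positive gap by $\Delta_{\min}$.

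### B. Routing Policy and Feedback

A prior is *regular* if it has a bounded, continuous and positive density $\pi$ on $(0,1)^E$. It need not be a product.

Let $Q_n$ be the posterior given the feedback from the first $n-1$ packets. TS draws $\lambda(n)\sim Q_n$ and sends packet $n$ on the path $p(n)$ minimizing $D_{\lambda(n)}$. Ties have probability zero. We write $P_n(p)$ for the conditional probability of selecting $p$, and $n_p$ for the number of packets sent on $p$ before packet $n$.

Our first lower bound also covers two modifications. An *initialization* sends finitely many packets along a prescribed list of paths before sampling begins. In *$\alpha$-tempered* TS, the likelihood defining $Q_n$ is raised to a deterministic power $\eta_n\in[n^{-\alpha},1]$. Ordinary TS has $\alpha=0$ and no initialization.

### C. Performance Metric

The regret after $N$ packets is
$$R(N)=\mathbb E\sum_{n=1}^N\Delta_{p(n)}.$$
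The parameter $\theta$ is fixed in this expectation.

## IV. Performance Limits under Bandit Feedback

### A. Two Networks

Let $a=1/4$ and $u=3/4$. A *fan* consists of one link, the *trunk*, in series with $K$ parallel two-link *branches*. The trunk has parameter $u$. Each branch has one link with parameter $a$ and one with parameter $u$. A fan joins $s$ to $d$ by $K$ *side paths*, each of mean delay $20/3$.

*The bridge network* has two fans. The first has trunk $(s,v_1)$ and branches from $v_1$ to $d$. The second has branches from $s$ to $v_2$ and trunk $(v_2,d)$. One more link $(v_1,v_2)$ has parameter $u$. The only other path is $p^\star=(s,v_1,v_2,d)$, of mean delay $4$. Thus $H=3$, $|E|=4K+3$ and $\Delta_{\min}=8/3$.

*The bypass network* has the first fan only, together with a chain of three links from $v_1$ to $d$, each with parameter $u$. The trunk and this chain form $p^\star$, of mean delay $16/3$. Thus $H=4$, $|E|=2K+4$ and $\Delta_{\min}=4/3$.

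### B. Regret Lower Bounds

**Theorem 4.1.** *Let $\alpha\in[0,1)$ and $(K-1)(1-\alpha)>4$. On either network, run $\alpha$-tempered TS with bandit feedback, any regular prior and any initialization. With positive probability, $p^\star$ is never selected after the initialization. Hence*
$$\liminf_{N\to\infty}R(N)/N>0.$$
*In particular, ordinary TS has linear regret on the bridge network with $K=6$.*

These instances are not intrinsically hard. Given a lower bound such as $\theta_{\min}\ge1/8$, the robust UCB policy of [18], with paths as arms, has regret $O(K\log N)$. That knowledge does not help TS: the proof uses only that $\pi$ is bounded, and is bounded away from zero on $[1/8,7/8]^E$.

Exact equalities between parameters are not needed at a finite horizon.

**Corollary 4.2.** *Consider ordinary TS with bandit feedback and a regular prior on the bridge network with $K=6$. There is $q>0$ such that, for every $N$, every neighbourhood of $\theta$ contains a parameter with pairwise distinct entries at which $R(N)\ge qN$.*

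Indeed, the probability of never selecting $p^\star$ gives $R(N)\ge2qN$ at $\theta$, for some $q>0$ and all $N$. For fixed $N$, the regret is continuous in the parameter, because delay distributions are continuous in total variation. Hence TS has no sublinear regret bound depending only on $N$, $|E|$, $H$ and lower bounds on $\Delta_{\min}$ and $\theta_{\min}$, even for distinct link parameters.

Theorem 4.1 does not estimate the probability of failure. The next result shows that failure can be the typical outcome.

**Theorem 4.3.** *Run ordinary TS with bandit feedback and the uniform prior on the bypass network. The probability that $p^\star$ is never selected tends to one as $K\to\infty$.*

### C. Interpretation

We give the idea informally. The side paths of a fan admit a second explanation, in which the trunk has parameter $a$ and all branch links have parameter $u$. If this explanation is adopted in every fan, $p^\star$ cannot be optimal, whatever the quality of its untried links.

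Suppose that each side path has carried about $n$ packets. When two links of a path have equal parameters, their sum is determined to within $n^{-1/2}$, but their difference only to within $n^{-1/4}$.

In the wrong explanation, each branch has its own equal pair. The parameters that fit the data occupy a volume of order $n^{-1/2}n^{-3K/4}$. In the true explanation, every equal pair contains the trunk, so there is only one weakly determined direction. The volume is then of order $n^{-1/4}n^{-K}$.

The posterior odds of the truth are therefore about $n^{-(K-1)/4}$, which is summable for $K\ge6$. The proof must also show that TS keeps using all the side paths.

## V. Regret Guarantees

### A. Bandit Feedback

The side paths above have parameters $(a,u,u)$, which are neither all equal nor all distinct. Such a path is necessary for failure.

**Theorem 5.1.** *Let $\theta\in(0,1)^E$. Assume that on each path the link parameters are either all equal or pairwise distinct. This holds in particular when $H\le2$. For ordinary TS with bandit feedback and any regular prior, there is a constant $C$, depending on the instance, such that*
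$$\limsup_{N\to\infty}\frac{|\{n\le N:\Delta_{p(n)}>0\}|}{\log N}\le C\quad\text{almost surely.}$$
*Consequently $R(N)=o(N)$.*

### B. Semi-bandit Feedback

With per-link delays and the uniform prior, the posterior is a product. A link crossed $m$ times, using $T$ attempts in total, has posterior $\mathrm{Beta}(m+1,T-m+1)$.

**Theorem 5.2.** *On every network and for every $\theta\in(0,1)^E$, ordinary TS with semi-bandit feedback and the uniform prior satisfies*
$$\limsup_{N\to\infty}\frac{R(N)}{\log N}\le\frac{56\,|E|\,(1+\log H)(2+\log H)}{\Delta_{\min}\,\theta_{\min}^2}.$$

For comparison, [1] gives line networks on which every uniformly good policy has a constant of order at least $(|E|-H)/(\Delta_{\min}\theta_{\min}^2)$. Theorem 5.2 is asymptotic, and the additive terms in its proof can be very large. It does not replace the finite-time bounds of [1].

## VI. Conclusions and Future Work

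For TS with the uniform prior, removing per-link feedback can turn logarithmic regret into linear regret. With regular priors and success probabilities in $(0,1)$, linear regret under end-to-end feedback first occurs at three hops. It requires a path whose parameters are partly, but not entirely, equal.

Two questions remain. We do not know whether the expected regret in Theorem 5.1 is logarithmic. We also do not know whether a prior giving positive mass to every pattern of equalities restores learning on all networks.

## Appendix A. The Likelihood of End-to-End Delays

Positive constants $c,C$ may change from line to line. Under bandit feedback, we draw in advance an independent i.i.d. sequence of delays for each path, and give its $m$-th term to the $m$-th packet on that path. This does not change the law of the routing process.

We use the conditional Borel–Cantelli lemma [19, Ch. 4]. If adapted events have conditional probabilities $q_n$, then almost surely only finitely many occur when $\sum q_n<\infty$. When the sum diverges, the number occurring up to time $N$ is almost surely asymptotic to $\sum_{n\le N}q_n$.

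On a path with parameters $w\in(0,1]^h$, the number $Y$ of failed attempts has distribution
$$f_w(t)=\sum_{t_1+\dots+t_h=t}\ \prod_{i=1}^hw_i(1-w_i)^{t_i}.$$
This is a symmetric polynomial in $w$, which we extend to $[0,1]^h$. With $\nu(x)=1/x-1$, the generating function is
$$\mathbb E_w\zeta^Y=\prod_i\bigl(1+\nu(w_i)(1-\zeta)\bigr)^{-1}.\tag{1}$$

Fix the true parameters $\mu\in(0,1)^h$ and define
$$\varphi_\mu(\delta)=|\delta|^2+\sum_v\Bigl|\sum_{i:\mu_i=v}\delta_i\Bigr|,\qquad \rho(w)=\min_{\mu'}\varphi_{\mu'}(w-\mu').$$
Here $v$ ranges over the distinct entries of $\mu$, and $\mu'$ over the rearrangements of $\mu$. The function $\rho$ is continuous and symmetric, and vanishes exactly at these rearrangements.

For $Y_1,Y_2,\dots$ i.i.d. with law $f_\mu$, let $L_m(w)=\sum_{l\le m}\log\bigl(f_w(Y_l)/f_\mu(Y_l)\bigr)$.

**Lemma 1.** *There are $c,C,r>0$, depending only on $\mu$, with the following property. For every $\varepsilon>0$ there is an integrable $W\ge0$, a function of $(Y_l)$, such that almost surely, for all $m\ge0$ and $w\in(0,1)^h$,*
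$$L_m(w)\le W+\varepsilon\log(1+m)-cm\rho(w)^2,\tag{2}$$
$$L_m(w)\ge -W-\varepsilon\log(1+m)-Cm\rho(w)^2\quad\text{if }\rho(w)\le r.\tag{3}$$

*Proof.* Let $O\subset(0,1)^h$ be a closed ball around $\mu$, small enough that $\rho(w)=\varphi_\mu(w-\mu)$ on $O$. If $g$ is smooth and symmetric, then $\partial_ig(\mu)=\partial_jg(\mu)$ whenever $\mu_i=\mu_j$. Taylor's formula therefore gives
$$|g(w)-g(\mu)|\le C\rho(w)\,\|g\|_{C^2(O)},\qquad w\in O.\tag{4}$$

Differentiating term by term, the derivatives of $f_w(t)$ of order $k$ are bounded on $O$ by $C_k(1+t)^kf_w(t)$. Those of $\log f_w(t)$ of order $k\ge1$ are thus bounded by $C_k(1+t)^k$. In particular,
$$|\log(f_w(t)/f_\mu(t))|\le C|w-\mu|(1+t).\tag{5}$$

*Step 1: the divergence.* Let $I(w)=\mathrm{KL}(f_\mu,f_w)$. We claim that $c\rho^2\le I\le C\rho^2$ on $O$, provided its radius $r_0$ is small. By (4) and (5),
$$I(w)\le\sum_t\frac{(f_w(t)-f_\mu(t))^2}{f_w(t)}\le C\rho(w)^2\sum_t(1+t)^4e^{Cr_0(1+t)}f_\mu(t).$$
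The series converges for small $r_0$, since $f_\mu$ has an exponential tail.

Conversely, by Pinsker's inequality, the generating functions (1) at $w$ and $\mu$ differ by at most $\sqrt{I(w)}$ on $[0,1]$. They are bounded away from zero, so their reciprocals differ by at most $C\sqrt{I(w)}$. These reciprocals are polynomials of degree $h$ in $1-\zeta$, so their coefficients also differ by at most $C\sqrt{I(w)}$. The coefficients are the elementary symmetric functions of the $\nu(w_i)$ and of the $\nu(\mu_i)$. Hence, for each fixed polynomial $F$,
$$\Bigl|\sum_iF(\nu(w_i))-\sum_iF(\nu(\mu_i))\Bigr|\le C_F\sqrt{I(w)}.$$

Put $\delta=w-\mu$. The choice $F(x)=\prod_v(x-\nu(v))^2$ gives $|\delta|^2\le C\sqrt{I(w)}$. Next choose $F$ with $F'(\nu(v))=1$ for one value $v$, and $F'(\nu(v'))=0$ for the other values. The difference above is then $-v^{-2}\sum_{i:\mu_i=v}\delta_i+O(|\delta|^2)$. Thus $\rho(w)\le C\sqrt{I(w)}$, which proves the claim.

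*Step 2: local fluctuations.* Fix an integer $k>2+h/2$, and let $\|\cdot\|$ be the norm of the Sobolev Hilbert space $H^k(O)$. It dominates the $C^2(O)$ norm up to a constant. The function $G_m=L_m+mI$ is symmetric and vanishes at $\mu$. By (4), for $m\ge1$ and $w\in O$,
$$|G_m(w)|\le C\rho(w)\|G_m\|\le\tfrac c2m\rho(w)^2+C'\|G_m\|^2/m,\tag{6}$$
with $c$ as in Step 1.

Now $G_m$ is a sum of $m$ i.i.d. centred elements of $H^k(O)$, whose norms are at most $C(1+Y_l)^k$. Expanding $\langle G_m,G_m\rangle^3$ gives $\mathbb E\|G_m\|^6\le Cm^3$. By Doob's inequality, the variables
$$X_j=\max_{2^j\le m<2^{j+1}}C'\|G_m\|^2/m$$
have uniformly bounded third moments. Set
$$W'=\sup_{m\ge1}\bigl(C'\|G_m\|^2/m-\varepsilon\log(1+m)\bigr)_+.$$
Since $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$,
$$\mathbb EW'\le\mathbb EX_0+\sum_{j\ge1}\frac{\mathbb EX_j^3}{(\varepsilon j\log2)^2}<\infty.$$
Step 1 and (6) give (2) and (3) on $O$, with $W'$ in place of $W$. By symmetry they hold on $\{\rho\le r\}$ for small $r$.

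*Step 3: distant parameters.* We use Wald's compactness argument [17]. If $w\in[0,1]^h$ and $\rho(w)\ge r$, then $f_w$ is either zero or, by (1), a distribution different from $f_\mu$. So $\log(f_w(Y)/f_\mu(Y))$ has negative mean, possibly $-\infty$. It is at most $C(1+Y)$, and is continuous in $w$ as an extended real function.

By monotone convergence, $w$ has a neighbourhood $O'$ and a constant $A$ such that
$$U(Y)=\max\Bigl\{-A,\ \sup_{w'\in O'}\log\frac{f_{w'}(Y)}{f_\mu(Y)}\Bigr\}$$
has negative mean. Finitely many such neighbourhoods cover $\{\rho\ge r\}$. For small $c'>0$, each corresponding random walk $\sum_l(U(Y_l)+c')$ has negative drift and finite variance, so its supremum is integrable.

Thus $L_m\le W''-c'm$ on $\{\rho\ge r\}$ for an integrable $W''\ge0$. Since $\rho$ is bounded, $W=W'+W''$ proves the lemma. $\square$

## Appendix B. Proof of Theorem 4.1

### A. Preliminary

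Index the side paths by $j$. Let $w_j=(z,x_j,y_j)$ be the restriction of $\lambda$ to path $j$, where $z$ is the parameter of its trunk. Lemma 1 with $\mu=(u,a,u)$ supplies a function $\rho$ and i.i.d. variables $W_j$.

Put $b_j=1+\eta_nn_j$. For each fan $g$, define
$$\beta_g=\max_{j\in g}b_j,\qquad B_g=\prod_{j\in g}b_j,\qquad\text{and set}\quad V=\prod_g\beta_g^{-1/2}B_g^{-3/4}.$$
Let
$$A=\{(z,x,y):z\ge1/2\ \text{ or }\ 1/x+1/y\ge3\},$$
and let $A_g$ be the event that $w_j\in A$ for all $j\in g$. Call a branch *fast* if $1/x_j+1/y_j\le5/2$.

Let $\ell(\lambda)\in(0,1]$ be the likelihood of the initialization packets sent on $p^\star$, with $\ell=1$ if there are none. With $\mathcal K=[1/8,7/8]^E$, set
$$\Lambda=\frac{\sup\pi}{\min_{\mathcal K}\pi\ell},\qquad M_n=\prod_je^{W_j}(1+n_j)^\varepsilon.$$

**Lemma 2.** *There are absolute constants $c,C_0>0$ such that the following holds with $\Gamma_n=\Lambda e^{C_0K}M_n^2$. Suppose that the initialization is over and that $p^\star$ has not been selected since. Then:*

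*(i) $P_n(k)\ge1/\Gamma_n$ for every side path $k$;*

*(ii) $P_n(p^\star)\le\Gamma_n\sum_g(\beta_g/B_g)^{1/4}$;*

*(iii) $Q_n(\text{branch }j\text{ is fast})\le\Gamma_nV^{-1}e^{-cb_j}$.*

*Proof.* The posterior density is proportional to
$$F_n(\lambda)=\pi(\lambda)\ell(\lambda)^{\eta_n}\exp\Bigl(\eta_n\sum_jL^{(j)}_{n_j}(w_j)\Bigr),$$
where $L^{(j)}$ is built from the delays of path $j$. Since $\eta_n\le1$ and $\rho$ is bounded, Lemma 1 gives
$$F_n\le C^K(\sup\pi)M_n\prod_je^{-cb_j\rho(w_j)^2}.\tag{7}$$
If $\lambda\in\mathcal K$ and every $\rho(w_j)\le r$, it also gives
$$F_n\ge(\min_{\mathcal K}\pi\ell)\,M_n^{-1}\prod_je^{-Cb_j\rho(w_j)^2}.\tag{8}$$

*Upper bounds on mass.* For $b\ge1$, the function $e^{-cb\rho(z,x,y)^2}$ is at most a sum of three terms, one for each rearrangement. The first is
$$\exp\bigl(-cb[(z-a)^2+(x+y-2u)^2+(x-u)^4]\bigr).$$
The second is
$$\exp\bigl(-cb[(x-a)^2+(z+y-2u)^2+(z-u)^4]\bigr),$$
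and the third is obtained from the second by exchanging $x$ and $y$.

Integrating over $(x,y)$, the first term gives at most $Cb^{-3/4}e^{-cb(z-a)^2}$. Each of the others gives at most $Cb^{-1}e^{-cb(z-u)^4}$. On $A$, the first term is at most $e^{-c'b}$, since $A$ is at positive distance from $(a,u,u)$. Therefore, with all variables in $(0,1)$,
$$\iiint e^{-cb\rho^2}\le Cb^{-5/4},\qquad\sup_z\iint e^{-cb\rho^2}\le Cb^{-3/4},\qquad\sup_z\iint\mathbf 1_Ae^{-cb\rho^2}\le Cb^{-1}.\tag{9}$$

In each fan, single out a path with $b_j=\beta_g$. Integrate the other branches using the second bound in (9), or the third when restricting to $A_g$. Then integrate that path, including the trunk, using the first bound. This gives
$$\int F_n\le C^K(\sup\pi)M_nV,\qquad\int_{A_g}F_n\le C^K(\sup\pi)M_nV\,(\beta_g/B_g)^{1/4}.\tag{10}$$

*Lower bound on mass.* Fix a side path $k$ and a small absolute constant $r_1$. Let $S_k$ be the set where, for every fan $g$ and every branch $j$,
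$$0<\pm\Bigl(\frac1{z_g}-\frac1a\Bigr)<r_1\beta_g^{-1/2},\qquad|x_j-u|<r_1b_j^{-1/4},$$
$$0<\pm\Bigl(\frac1{x_j}+\frac1{y_j}-\frac2u\Bigr)<r_1b_j^{-1/2}.$$
Here $z_g$ is the trunk parameter of fan $g$. The sign is minus for the trunk and the branch of $k$, and plus otherwise. Links on no side path range over $[1/8,7/8]$.

On $S_k$, path $k$ beats the other paths of its fan, because its branch is shorter. It beats the paths of the other fan, if any, because their delays exceed $20/3$ and its own does not. It also beats $p^\star$. In the bridge network, $D_\lambda(p^\star)>9-r_1$. In the bypass network, the chain has delay above $3$, while branch $k$ has delay below $8/3$.

Given $x_j$, the variable $y_j$ ranges over an interval of length at least $cr_1b_j^{-1/2}$, within $Cr_1b_j^{-1/4}$ of $u$. So $S_k\subset\mathcal K$, and $S_k$ has volume at least $c^KV$. Moreover,
$$x+y-2u=-u^2\Bigl(\frac1x+\frac1y-\frac2u\Bigr)+O\bigl((x-u)^2+(y-u)^2\bigr),$$
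so $\rho(w_j)\le Cr_1b_j^{-1/2}\le r$ on $S_k$. By (8),
$$\int F_n\ge\int_{S_k}F_n\ge c^K(\min_{\mathcal K}\pi\ell)\,M_n^{-1}V.\tag{11}$$

*Conclusion.* Statement (i) follows from (10) and (11).

For (ii), by the same two bounds it suffices to show that some $A_g$ holds whenever $p^\star$ is shortest under $\lambda$. In the bypass network, every branch must then have delay above $3$, so $A_1$ holds. In the bridge network, every branch of the first fan must have delay above $1+1/z_2$. If $z_2<1/2$, this gives $A_1$. Otherwise $A_2$ holds.

For (iii), the branch delay at a rearrangement of $(a,u,u)$ is $8/3$ or $16/3$. Hence $\rho(w_j)$ is bounded away from zero when branch $j$ is fast. Apply (7) and (11). $\square$

### B. Proof of the Theorem

Choose $\varepsilon>0$ so small that
$$\sigma:=\tfrac14(K-1)(1-\alpha-5K\varepsilon)-4K\varepsilon>1.$$
Condition on all the delay sequences. There are at most $2K$ side paths and $1+n_j\le n$. Thus $\Gamma_n\le\gamma n^{4K\varepsilon}$, where $\gamma<\infty$ is determined by these sequences.

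Define an auxiliary process with the same initialization, which then selects side path $k$ with probability $P_n(k)/(1-P_n(p^\star))$. This is well defined by Lemma 2(i). Multiplying conditional probabilities along finite histories and passing to the limit gives
$$\mathbb P(p^\star\text{ is never selected after the initialization})=\mathbb E^{\rm aux}\prod_n\bigl(1-P_n(p^\star)\bigr),\tag{12}$$
where the product runs over the rounds after the initialization.

In the auxiliary process, each side path is selected with probability at least $\gamma^{-1}n^{-4K\varepsilon}$. By conditional Borel–Cantelli, almost surely $n_j\ge n^{1-5K\varepsilon}$ for all $j$ and all large $n$. For such $n$,
$$B_g/\beta_g\ge n^{(K-1)(1-\alpha-5K\varepsilon)},$$
and Lemma 2(ii) gives $P_n(p^\star)\le2\gamma n^{-\sigma}$.

This bound is summable, and every factor in (12) is positive. The product is therefore almost surely positive. Averaging over the delay sequences shows that the event in (12) has positive probability. On that event, every packet after the initialization has gap $\Delta_{\min}$. $\square$

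## Appendix C. Proof of Theorem 4.3

Here $\Lambda=1$, $\eta_n=1$ and there is one fan. Take $\varepsilon=1/100$ and write $B(n)=\prod_j(1+n_j)$. Let $\tau$ be the first round in which $p^\star$ is selected.

By the law of large numbers, $\sum_jW_j\le K(1+\mathbb EW_1)$ with probability tending to one. On this event, Lemma 2 gives an absolute constant $C_1\ge1$ such that, for $n\le\tau$,
$$P_n(k)\ge e^{-C_1K}B(n)^{-1/50},\qquad P_n(p^\star)\le e^{C_1K}n^{1/4}B(n)^{-1/5},\tag{13}$$
$$Q_n(\text{branch }j\text{ is fast})\le e^{C_1K}n^{2K}e^{-cn_j}.\tag{14}$$

Fix an integer $m\ge e^{10(6C_1+1)}$. For $n\le\tau$, the branches are independent under $Q_n$ given the trunk parameter $z$. Branch $j$ has conditional density proportional to $\prod_{l\le n_j}f_{(z,x,y)}(Y_{j,l})$.

We have $f_{(z,x,y)}(t)\le z3^t$ everywhere. On $(x,y)\in[0.8,0.9]^2$, the branch is fast and $f_{(z,x,y)}(t)\ge\frac z2\,10^{-t}$. Hence, while $n_j\le m$, branch $j$ is fast with conditional probability at least
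$$\kappa_j=10^{-2}\prod_{l\le m}\bigl(2\cdot30^{Y_{j,l}}\bigr)^{-1},$$
whatever the value of $z$.

The $\kappa_j$ are positive and i.i.d., with a law independent of $K$. Choose $\kappa>0$ with $\mathbb P(\kappa_j\ge\kappa)\ge9/10$. With probability tending to one, at least $3K/4$ indices satisfy $\kappa_j\ge\kappa$. We condition on delay sequences that have this property and satisfy the bound on $\sum_jW_j$. All estimates below are uniform over such sequences.

Call a round *early* if fewer than $K/2$ side paths have $n_j\ge m$. The early rounds form an initial interval. We bound $\mathbb P(\tau<\infty)$ in three parts.

*Early rounds.* In an early round $n\le\tau$, at least $K/4$ indices satisfy both $n_j<m$ and $\kappa_j\ge\kappa$. So some branch is fast, except with probability at most $(1-\kappa)^{K/4}$. In that case TS selects a side path with a fast branch.

By (14), an early round $n\le\min(\tau,K^3+1)$ therefore selects a side path with $n_j<K^2$, except with probability at most
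$$(1-\kappa)^{K/4}+Ke^{C_1K}(K^3+1)^{2K}e^{-cK^2}=o(K^{-3}).$$
With probability tending to one, no exception occurs. At most $K^3$ rounds can select a side path with $n_j<K^2$. So if no exception occurs, the early rounds end before $p^\star$ is selected.

*Other rounds with $n\le e^{4C_1K}$.* Here $B(n)\ge m^{K/2}$. By (13), the probability that $\tau$ is such a round is at most
$$e^{6C_1K}m^{-K/10}\le e^{-K}.$$

*Rounds with $n>e^{4C_1K}$.* Now $e^{C_1K}<n^{1/4}$. If $\tau\ge n$ and $B(n)\ge n^{10}$, then (13) gives $P_n(p^\star)\le n^{-3/2}$.

Suppose instead that $\tau\ge n$ and $B(n)<n^{10}$. Since $B$ is nondecreasing, (13) shows that every side path had selection probability at least $n^{-1/2}$ in every earlier round. Yet for $K\ge40$, some side path has $n_j<n^{1/4}$. By binomial domination and a Chernoff bound, for large $K$ this event has probability at most
$$K\,\mathbb P\bigl(\mathrm{Bin}(n-1,n^{-1/2})<n^{1/4}\bigr)\le Ke^{-\sqrt n/16}.$$
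The sum of $n^{-3/2}+Ke^{-\sqrt n/16}$ over $n>e^{4C_1K}$ tends to zero.

The three parts together give $\mathbb P(\tau<\infty)\to0$. $\square$

## Appendix D. Proof of Theorem 5.1

Constants here may depend on the instance and the prior. Apply Lemma 1 to every path with $\varepsilon=1/(8|\mathcal P|)$, obtaining $\rho_p$ and $W_p$. Put $W=\sum_pW_p$ and condition on the delay sequences. Let $F_n$ be $\pi$ times the likelihood ratio with respect to $\theta$. We write $\lambda_p$ for the restriction of $\lambda$ to $p$.

*Step 1: the truth keeps enough mass.* By assumption, all rearrangements of $\theta_p$ partition the links of $p$ into the same classes of equal values. They therefore define the same function $\varphi_p$. Set
$$\Psi(\delta)=\sum_pn_p\,\varphi_p(\delta_p)^2.$$
For a family $\mu=(\mu^p)_p$ of rearrangements, one per path, set
$$\Phi_\mu(\lambda)=\sum_pn_p\,\varphi_p(\lambda_p-\mu^p)^2.$$
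There are finitely many families. By (2),
$$F_n\le Ce^Wn^{1/8}\sum_\mu e^{-c\Phi_\mu}.$$

Let $\lambda^\mu$ minimize $\Phi_\mu$ on $[0,1]^E$. Each $\varphi_p$ is even and satisfies $\varphi_p(\delta+\delta')\le2\varphi_p(\delta)+2\varphi_p(\delta')$. Hence
$$\Psi(\lambda-\lambda^\mu)\le8\Phi_\mu(\lambda)+8\Phi_\mu(\lambda^\mu)\le16\Phi_\mu(\lambda).$$
Translating each term gives
$$\int F_n\le Ce^Wn^{1/8}J_n,\qquad J_n=\int_{[-1,1]^E}e^{-c\Psi(\delta)/16}\,d\delta.$$

Let $O_t=\theta+[-t,t]^E$. For small fixed $t$, every path that is shortest under some $\lambda\in O_t$ is optimal under $\theta$, and (3) applies on $O_t$. Since $\Psi(t\delta)\le t^2\Psi(\delta)$ for $t\le1$, a sufficiently small $t$ gives
$$\int_{O_t}F_n\ge c'e^{-W}n^{-1/8}\,t^{|E|}\int_{[-1,1]^E}e^{-Ct^2\Psi(\delta)}\,d\delta\ge c''e^{-W}n^{-1/8}J_n.$$
So an optimal path is selected with probability at least $ce^{-2W}n^{-1/4}$. By conditional Borel–Cantelli, almost surely, for every large $n$ some optimal path has $n_p\ge\sqrt n$.

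*Step 2: frequently used paths are estimated accurately.* On the box $O_{t/\sqrt n}$, the function $\Psi(\lambda-\theta)$ is bounded uniformly in $n$. Thus
$$\int F_n\ge ce^{-W}n^{-1/8-|E|/2}.$$
If $|D_\lambda(p)-D_\theta(p)|\ge\Delta_{\min}/2$, then $\rho_p(\lambda_p)$ is bounded away from zero. By (2), this event has posterior probability at most
$$Ce^{2W}n^{1/4+|E|/2}e^{-cn_p}.$$
For a constant $C_2$ depending only on the instance, this is at most $Ce^{2W}n^{-2}$ whenever $n_p\ge C_2\log n$.

Almost surely, for all large $n$, every path with $n_p\ge C_2\log n$ therefore satisfies $|D_{\lambda(n)}(p)-D_\theta(p)|<\Delta_{\min}/2$. By Step 1, these paths include an optimal one. So eventually a sub-optimal path can be selected only if $n_p<C_2\log n$.

This proves the almost sure bound with $C=C_2|\mathcal P|$. Bounded convergence then gives $R(N)/N\to0$. $\square$

## Appendix E. Proof of Theorem 5.2

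The subset argument below is adapted from [6] and [7]. The final count is a version of the one in [8]. We now draw an independent delay sequence for each link, and let $m_i(n)$ be the number of packets that crossed link $i$ before packet $n$.

### A. Preliminary

**Lemma 3.** *Consider one link with parameter $\vartheta$, and let $\lambda$ be a posterior sample after $m$ crossings.*

*(i) For $0<x<\vartheta$, let $o(m)$ be the posterior odds of $\{\lambda<x\}$. Then $\sum_{m\ge0}\mathbb E\,o(m)<\infty$.*

*(ii) With $\delta=(1-\vartheta/\lambda)_+$, we have $\mathbb Ee^{m\delta^2/6}\le11$, where the expectation covers both the delays and the sample.*

*Proof.* (i) Let $\ell_m$ be the likelihood. Let $J$ be the middle third of $[x,\vartheta]$, and let $\omega$ be its length. For $y<x$ and $v\in J$, summing a geometric series gives
$$\mathbb E\frac{\ell_1(y)}{\ell_1(v)}=1-\frac{(v-y)(\vartheta-v)}{v(\vartheta+y-\vartheta y-v)}\le1-\omega^2.$$
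By Cauchy–Schwarz, $1/\int_J\ell_m\le\omega^{-2}\int_J1/\ell_m$. Therefore
$$\mathbb E\,o(m)\le\omega^{-2}\int_0^x\!\!\int_J\mathbb E\frac{\ell_m(y)}{\ell_m(v)}\,dv\,dy\le\omega^{-1}(1-\omega^2)^m.$$

(ii) Take $y\in(0,1)$ and put $v=\vartheta/(1-y)$, so that $\delta>y$ means $\lambda>v$. We may assume $v<1$.

Given the total number $T$ of attempts, $\lambda$ is distributed as the $(m+1)$-th smallest of $T+1$ independent uniform variables. Hence $\mathbb P(\delta>y)\le\mathbb P(T'>T)$, where $T'$ is an independent sum of $m+1$ geometric variables with parameter $v$.

A geometric variable $X$ with parameter $q$ satisfies $\mathbb Ee^{\xi X}=q/(e^{-\xi}-1+q)\le q/(q-\xi)$ for $\xi<q$. With $t=y/2$, we get
$$\mathbb P(\delta>y)\le\mathbb Ee^{t\vartheta(T'-T)}\le(1-t(1-y))^{-m-1}(1+t)^{-m}\le\tfrac87(1+y^2/4)^{-m}\le2e^{-my^2/5}.$$
Integrating this tail gives $\mathbb Ee^{m\delta^2/6}\le1+\frac13\int_0^\infty e^{-x/30}dx=11$. $\square$

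### B. Proof of the Theorem

*Pessimistic rounds.* Let
$$U_n=\{\min_pD_{\lambda(n)}(p)>D^\star+\Delta_{\min}/2\}.$$
Fix an optimal path $p^\star$ and define $x_i$ by $1/x_i=1/\theta_i+\Delta_{\min}/(2H)$. On $U_n$, the set $Z_n=\{i\in p^\star:\lambda_i(n)<x_i\}$ is nonempty.

For a nonempty $Z\subseteq p^\star$, let $E_Z$ be the event that $\lambda_i(n)\ge x_i$ on $p^\star\setminus Z$ and that every path avoiding $Z$ has sampled delay above $D^\star+\Delta_{\min}/2$. This event depends only on the samples outside $Z$, and it contains $U_n\cap\{Z_n=Z\}$.

If $E_Z$ holds and $\lambda_i(n)\ge x_i$ on $Z$, then $p^\star$ has sampled delay at most $D^\star+\Delta_{\min}/2$, so $p(n)$ meets $Z$. Since $Q_n$ is a product,
$$Q_n(U_n,\,Z_n=Z)\le Q_n\bigl(p(n)\cap Z\ne\emptyset\bigr)\prod_{i\in Z}o_i(m_i(n)),$$
where $o_i$ denotes the odds of Lemma 3(i) at $x_i$.

Whenever $p(n)$ meets $Z$, some coordinate of $(m_i(n))_{i\in Z}$ increases. By independence of the delay sequences and Lemma 3(i),
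$$\sum_{n\ge1}\mathbb P(U_n)\le\sum_Z\prod_{i\in Z}\sum_{m\ge0}\mathbb E\,o_i(m)<\infty.\tag{15}$$

*Overly optimistic rounds.* Put $S=\lceil\log^2N\rceil$, $\bar m_i(n)=\min(m_i(n),S)$ and $\delta_i(n)=(1-\theta_i/\lambda_i(n))_+$. Let $g_i(m)$ be the posterior expectation, after $m$ crossings, of $e^{\min(m,S)\delta_i^2/6}-1$.

Then $g_i(0)=0$. Convexity and Lemma 3(ii) give $\mathbb Eg_i(m)\le10S/m$ for $m\ge1$. Thus, for $n\le N$,
$$\mathbb E\exp\Bigl(\tfrac16\sum_{i\in E}\bar m_i(n)\delta_i(n)^2\Bigr)\le\prod_{i\in E}\Bigl(1+\sum_{m=1}^N\mathbb Eg_i(m)\Bigr)=O\bigl(\log^{3|E|}N\bigr).$$
By Markov's inequality, the events $U_n'=\{\sum_i\bar m_i(n)\delta_i(n)^2>7\log N\}$ satisfy
$$\sum_{n\le N}\mathbb P(U'_n)\to0.\tag{16}$$

*Remaining rounds.* At most $|E|$ rounds use a previously untried link. Consider any other round outside $U_n\cup U_n'$, in which the selected path $p$ has gap $\Delta>0$. Then $\Delta/2\le\sum_{i\in p}\delta_i/\theta_i$. By Cauchy–Schwarz,
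$$\frac{\Delta^2}4\le\frac{7\log N}{\theta_{\min}^2}\Bigl(\sum_{i\in p}\frac1{m_i}+\frac HS\Bigr).$$
For large $N$, the term $H/S$ contributes at most $\Delta_{\min}^2/8$. Setting $A=56(1+\log H)\theta_{\min}^{-2}\log N$, we obtain
$$\sum_{i\in p}\frac1{m_i}\ge\frac{(1+\log H)\Delta^2}{A}.$$

Since $\sum_{k\le H}1/k\le1+\log H$, there is $k\le H$ such that $k$ links of $p$ have $m_i\le Ak/\Delta^2$. Charge $\Delta/k$ to each of them. A link charged at count $m$ has $m\le AH/\Delta_{\min}^2$, and its charge is at most
$$\min\Bigl\{\sqrt{A/m},\ \frac{A}{m\Delta_{\min}}\Bigr\}.$$
Each link is charged at most once at each count. Its total charge is therefore at most
$$\int_0^{AH/\Delta_{\min}^2}\min\Bigl\{\sqrt{A/x},\ \frac A{x\Delta_{\min}}\Bigr\}dx=\frac{A(2+\log H)}{\Delta_{\min}}.$$
Summing over links, and using (15) and (16) for the excluded rounds, proves the theorem. $\square$
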